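# Can Pure Noise Be Important? Sharp Bounds and Unique Remedies for LOCO Inference with Minipatch Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minipatch ensembles give confidence intervals for leave-one-covariate-out (LOCO) importance without refitting or data splitting, and they are recommended for correlated features. We ask whether they can declare important a feature that is independent of everything else, when data are unlimited and every base model is optimal. They can, already in a Gaussian linear model with four features. If each minipatch contains a fraction $\gamma$ of the $M$ features, the score of pure noise is at most $\gamma/\{4(1+\gamma+\sqrt{1+4\gamma})\}$ times the signal variance. This bound is sharp, and it is approached by models in which every true feature has a negative score. The positive part of the score, summed over all minipatch sizes, has worst-case order $\log M$. We then characterize two remedies. For least squares, sampling feature subsets in proportion to the determinant of their correlation matrix removes the effect, and no other continuous weighting of that matrix does. For nonparametric learners no symmetric sampling rule works. An error function that is affine in the prediction does work, and for binary responses every other smooth error function fails.

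## 1 Introduction

Confidence intervals for feature importance are used to audit predictive models and to nominate variables for scientific follow-up. The LOCO approach of Lei et al. (2018) measures how much the prediction error rises when a feature is withheld from training. Gan, Zheng and Allen (2022) showed that this inference is almost free for *minipatch ensembles*, which average base models fitted to random subsets of rows and columns. Their method, LOCO-MP, needs neither held-out data nor refitting. It can also detect correlated signal features that ordinary LOCO misses.

The target of LOCO-MP describes the fitted ensemble, but its findings are often read as statements about the data, for example as candidate biomarkers. The least that this reading requires is that a feature independent of the response and of all other features should not be reported as important once the sample is large. This is much weaker than the conditional independence requirements considered by Reyero-Lobo, Neuvial and Thirion (2025).

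The available theory supports the requirement only in special designs. Gan et al. (2022) show that null features have nonpositive limiting scores in linear models with independent features, and they work out the case of one correlated pair. Liu and Zheng (2026) build feature selection on these scores, with selection guarantees for independent features. Cheng and Zheng (2026) extend the coverage theory to adaptive sampling, and Zhao and Williamson (2026) relate the target to population importance.

The closest work to ours is that of Mentch and Zhou (2022). They show that noise features can test as significant because they regularize a model that would otherwise overfit; see also Kobak, Lomond and Sanchez (2020) and LeJeune, Javadi and Baraniuk (2020). Randomization can also repair a suboptimal greedy search (Chen et al., 2025). Both mechanisms need an imperfect base learner. We study a mechanism that remains when every base model is exactly optimal for the features it sees.

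**Contribution and Organization.** Section 2 defines the large-sample score and gives an example in which pure noise outranks true features. Section 3 finds the exact worst case for one minipatch size (Theorem 1) and the exact order of the worst case over all sizes (Theorem 2). Section 4 shows that determinantal sampling is the unique remedy of its kind for least squares (Theorem 3), that no symmetric sampling rule works nonparametrically (Theorem 4), and which error functions are safe (Theorem 5). All proofs are in the Appendix.

## 2 The LOCO-MP Target and Pure Noise

**Background: LOCO-MP.** We observe $N$ i.i.d. copies of $(X,Y)$, with $X\in\mathbb R^M$ and $\mathbb EY^2<\infty$. For $k=1,\dots,K$, a base model $\mu_k$ is fitted to a random set $I_k$ of $n$ rows and a random set $F_k$ of $m<M$ features. Let $\mu_{-i}$ average the models with $i\notin I_k$, and let $\mu_{-i}^{-j}$ average those that also have $j\notin F_k$. Put
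$$\hat\Delta_{ij}=\mathrm{Error}(Y_i,\mu_{-i}^{-j}(X_i))-\mathrm{Error}(Y_i,\mu_{-i}(X_i)).$$
With $\bar\Delta_j$ and $\hat\sigma_j$ the mean and standard deviation of these $N$ numbers, the interval is $\hat{\mathbb C}_j=\bar\Delta_j\pm z_{\alpha/2}\hat\sigma_j/\sqrt N$. Feature $j$ is declared important if the interval lies above zero.

**Background: the oracle score.** Norms and inner products of random variables are those of $L^2$. We consider two ideal base learners. For the *linear oracle*, the features have finite variance and $P_F$ is the orthogonal projection onto affine functions of $X_F$. For the *nonparametric oracle*, $P_F=\mathbb E[\,\cdot\mid X_F]$. The two give the same predictions in a *Gaussian linear model*, meaning that $(X,Y)$ is jointly Gaussian. Such a model is *nonsingular* if the correlation matrix $\Sigma$ of $X$ is.

Write $f=P_{[M]}Y$ for the signal and $V=\mathrm{Var}(f)$ for its variance. If feature sets are drawn from a law $\pi$, put
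$$\mu^*=\mathbb E_{F\sim\pi}[P_FY],\qquad \mu^*_{\setminus j}=\mathbb E_{F\sim\pi}[P_FY\mid j\notin F],$$
$$\Delta_j^*=\mathbb E\big[\mathrm{Error}(Y,\mu^*_{\setminus j})-\mathrm{Error}(Y,\mu^*)\big].$$
This is the population score that Gan et al. (2022) compute for linear models. Unless stated otherwise, $\pi$ is uniform, the error is squared error, and $\gamma=m/M$.

**Definition 1 (Pure noise).** Feature $j$ is *pure noise* if $X_j$ is independent of $(X_{\setminus j},Y)$.

Throughout, feature $M$ is pure noise. Thus $P_FY=P_{F\setminus\{M\}}Y$, and no oracle base model uses it.

### 2.1 From the Oracle Score to the Confidence Interval

Fix the distribution, $M$ and $m$, and let $N\to\infty$.

**Assumption 1 (Error function).** For some $L$, $|\mathrm{Error}(y,u)-\mathrm{Error}(y,v)|\le L(1+|y|+|u|+|v|)\,|u-v|$.

**Assumption 2 (Consistent base learner).** The models $\mu_{I,F}$ fitted to $n$ rows satisfy $\delta_n^2:=\sum_{|F|=m}\mathbb E\|\mu_{I,F}(X)-P_FY\|^2\to0$.

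**Assumption 3 (Minipatch sampling).** We have $n\to\infty$, $\limsup n/N<1$ and $K/\log N\to\infty$. Given the data, all the $I_k$ and $F_k$ are independent. The $I_k$ are uniform, and the $F_k$ have a law $\hat\pi$ that converges in probability to a law $\pi$ with full support.

Least squares satisfies Assumption 2 in every Gaussian linear model.

**Proposition 1.** *Under Assumptions 1–3, both endpoints of $\hat{\mathbb C}_j$ converge in probability to $\Delta_j^*$.*

A feature with $\Delta_j^*>0$ is therefore declared important with probability tending to one. Widening the interval by a variance barrier that tends to zero does not change this. In Gaussian linear models the score has the same sign under absolute error as under squared error, because $\mathbb E|Z|=\sqrt{2/\pi}\,\|Z\|$ for centered Gaussian $Z$.

### 2.2 An Example with Correlated Features

Take standard Gaussian features with $X_1=X_2$, $\mathrm{corr}(X_1,X_3)=0.9$ and $X_4$ pure noise. Let $Y=3X_1+3X_2+4X_3+\varepsilon$ with $\varepsilon$ independent, and let $m=2$.

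The residual $f-P_FY$ is zero for the patches $\{1,3\}$ and $\{2,3\}$. It is $r_1=4(X_3-0.9X_1)$ for $\{1,2\}$, $\{1,4\}$ and $\{2,4\}$, and $r_3=6(X_1-0.9X_3)$ for $\{3,4\}$. Here $\|r_1\|^2=3.04$, $\|r_3\|^2=6.84$ and $\langle r_1,r_3\rangle=-4.104$.

| Feature removed | Ensemble residual | Squared norm | $\Delta_j^*$ |
|---|---|---|---|
| none | $(3r_1+r_3)/6$ | 0.266 | |
| 1 or 2 (signal) | $(r_1+r_3)/3$ | 0.186 | $-0.080$ |
| 3 (signal) | $r_1$ | 3.040 | $2.774$ |
| 4 (pure noise) | $r_1/3$ | 0.338 | $0.072$ |

LOCO-MP will report that the noise helps and that two of the three true features hurt. The noise column displaces a useful feature and so creates a patch whose error cancels the errors of other patches. The signs persist if the duplicates are made slightly different (Fact 1 in the Appendix).

There is no conflict with the coverage theorems for LOCO-MP. The ensemble really does predict better when the noise column is present.

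## 3 Importance of Noise under Uniform Sampling

**Notation.** For squared error we may center $Y$, so that $V=\|f\|^2$. Let $T_r$ be the average of $P_G$ over the $r$-subsets $G$ of $[M-1]$. Nested sets give ordered projections, so $0\preceq T_0\preceq\dots\preceq T_{M-1}\preceq I$. Hence
$$C=T_{m-1},\qquad D=T_m-T_{m-1},\qquad A=I-T_m$$
are positive semidefinite and sum to $I$. Since $\mu^*_{\setminus M}=T_mf$ and $\mu^*=(1-\gamma)T_mf+\gamma T_{m-1}f$,
$$\Delta_M^*=\|Af\|^2-\|(A+\gamma D)f\|^2=-\gamma\,\langle f,(AD+DA+\gamma D^2)f\rangle .\tag{1}$$
For independent features the projections commute, and (1) is nonpositive. Under dependence, $AD+DA$ need not be positive semidefinite.

### 3.1 The Exact Worst Case

Define
$$c(\gamma)=\frac{\gamma}{4\,(1+\gamma+\sqrt{1+4\gamma})}.$$

**Theorem 1 (Sharp bound and sign reversal).**

*(a) For every distribution, either oracle and all $1\le m<M$, we have $\Delta_M^*\le c(\gamma)V$.*

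*(b) Let $M\to\infty$ with $m/M\to\gamma_0\in(0,1)$. There are nonsingular Gaussian linear models, with nonzero coefficients on all of $X_1,\dots,X_{M-1}$, such that $\Delta_M^*/V\to c(\gamma_0)$ and, for large $M$, $\Delta_j^*<0$ for every $j<M$.*

In part (b), the only feature that LOCO-MP reports as important is the only irrelevant one. At $\gamma=1/2$, the value in the main experiments of Gan et al. (2022), $c(\gamma)\approx0.0387$. In a large independent design, a true feature must carry about 5.2% of the signal variance to earn this score.

The upper bound is a sum-of-squares identity. The lower bound rests on Lemma 1 in the Appendix. It shows that Gaussian designs can imitate any short increasing chain of operators between $0$ and $I$ with rank-one steps.

### 3.2 Varying the Minipatch Size

One distribution cannot be this unfavorable at many minipatch sizes. Write $\Delta_M^*(m)$ for the score at size $m$.

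**Theorem 2 (Total over minipatch sizes).** *For every distribution and either oracle,*
$$\sum_{m=1}^{M-1}\max\{\Delta_M^*(m),0\}\le V\lceil\log_2M\rceil .$$
*There is an absolute constant $c_0>0$ such that, for all large $M$, some nonsingular Gaussian linear model with $V>0$ makes the sum at least $c_0V\log M$.*

Choosing $m$ uniformly at random thus reduces the expected positive part from order $V$ to order $V(\log M)/M$. This controls the size of the score but not its sign.

### 3.3 Many Noise Features

The effect also occurs in sparse problems, where it can affect all the noise features at once.

**Proposition 2.** *For every $\gamma_0\in(0,1)$ there is a fixed Gaussian linear model with the following property. If it is padded with pure noise to $M$ features and $m/M\to\gamma_0$, then every added feature has a positive score for all large $M$.*

## 4 Remedies

### 4.1 Changing the Sampling Rule

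LOCO-MP avoids refitting because the patches that omit $j$ are distributed as patches drawn from the data without $j$. This remains true if each patch is weighted by a function of its own features.

**Definition 2 (Noise-safe weighting).** A *weighting* is a continuous function $w\ge0$ on $m\times m$ correlation matrices that is invariant under relabeling and positive on nonsingular matrices. It samples features with $\pi(F)\propto w(\Sigma_{FF})$. It is *noise-safe* if $\Delta_M^*\le0$ for every $M>m$ and every nonsingular Gaussian linear model in which $X_M$ is pure noise.

Let $\lambda=(\lambda_1,\dots,\lambda_{M-1})$ be the eigenvalues of the correlation matrix of $X_1,\dots,X_{M-1}$. Let $u_i$ be the corresponding principal components, scaled to unit variance. Write $e_r$ for the $r$th elementary symmetric polynomial and $\lambda_{-i}$ for $\lambda$ without its $i$th entry.

**Theorem 3 (Uniqueness of determinantal sampling).** *Fix $m\ge2$. A weighting is noise-safe if and only if it is a positive multiple of the determinant. In that case*
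$$\Delta_M^*=\sum_i\langle f,u_i\rangle^2\left[\left(\frac{e_m(\lambda_{-i})}{e_m(\lambda)}\right)^2-\left(\frac{e_m(\lambda_{-i})+e_{m-1}(\lambda_{-i})}{e_m(\lambda)+e_{m-1}(\lambda)}\right)^2\right],\tag{2}$$
*and every bracket is strictly negative.*

The rule $\pi(F)\propto\det\Sigma_{FF}$ is volume sampling (Deshpande et al., 2006). Formula (2) follows from its known expected projection formula (see Rodomanov and Kropotov, 2020). The new content is the converse: an inequality about a noise feature determines the weighting completely.

**Remark 1 (Implementation).** For uncorrelated features, the determinantal rule is uniform sampling. Proposition 1 allows $\Sigma$ to be replaced by the sample correlation matrix. When $V>0$, the resulting procedure declares pure noise important with probability tending to zero.

Nonparametric learners admit no such remedy, even if the rule may use the response. Call a map from laws of $(X,Y)$ to laws $\pi$ on $m$-subsets *symmetric* if relabeling the features relabels $\pi$.

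**Theorem 4 (No nonparametric sampling remedy).** *Let $m/M\to\gamma_0\in(0,1)$ and use the nonparametric oracle. For all large $M$ there is one distribution, with $V>0$, under which every symmetric rule with $\theta:=\pi(M\in F)<1$ gives*
$$\Delta_M^*\ge\theta V/20 .$$

Under this distribution, a symmetric rule avoids a positive score only by never sampling the noise feature.

### 4.2 Changing the Error Function

**Theorem 5 (Safe error functions).** *Sample features uniformly.*

*(a) Let $\mathrm{Error}(y,\hat y)=y(y-\hat y)$. For every distribution, either oracle and every $j$,*
$$\Delta_M^*\le\Delta_j^*\le\gamma\,\mathbb E_G\|P_{G\cup\{j\}}Y-P_GY\|^2,$$
*where $G$ is a uniform $(m-1)$-subset of $[M]\setminus\{j\}$. In particular, pure noise has the lowest score, and this score is nonpositive.*

*(b) Let $Y\in\{0,1\}$ and $m/M\to\gamma_0\in(0,1)$, and use the nonparametric oracle. Suppose $\mathrm{Error}(0,\cdot)$ and $\mathrm{Error}(1,\cdot)$ are continuously differentiable on $(0,1)$ and are not both affine. Then for all large $M$ some distribution has $\Delta_M^*>0$.*

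**Remark 2 (Practical recommendation).** For binary $Y$, the affine error $a_y+b_y\hat y$ gives $b_0-b_1$ times the score in (a), because all oracle predictions have mean $\mathbb EY$. The classification error of Gan et al. (2022), one minus the predicted probability of the true class, is therefore safe. The Brier score and the logarithmic loss are not.

In regression, the error in (a) can be computed from the same fitted ensemble, and it is Lipschitz when $Y$ is bounded. A positive oracle score then certifies that feature $j$ improves prediction for some set of $m-1$ other features. The price is a change of meaning: $\mathbb E[Y(Y-\mu^*)]$ is the average squared risk of the members, not the squared risk of the ensemble.

## 5 Discussion

A feature can improve a minipatch ensemble by supplying information or by changing which other features are fitted together. Under dependence, the second effect survives unlimited data and can reverse the sign of every score. When the aim is to describe the ensemble, the usual score remains appropriate. When the aim is to learn about the data, our results support determinantal sampling for least squares and an affine error function in general.

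Our results concern the large-sample limit with a consistent base learner. The remedies do not address the finite-sample regularization effect of Mentch and Zhou (2022), and we have not proved coverage for intervals built with estimated determinantal weights. The extremal designs in Theorems 1 and 2 are very ill-conditioned, and the converse in Theorem 3 also uses nearly singular designs. The worst case under a bound on the condition number of $\Sigma$ remains open.

## Appendix A: Proofs

We identify centered, jointly Gaussian variables with vectors in a Euclidean space, so that covariance is the inner product. If a list of vectors converges to a linearly independent list, the projections onto its span converge. We use two further facts.

**Fact 1 (Removing linear dependence).** Replace each $x_i$ by $x_i+\eta z_i$, where the $z_i$ are orthonormal and orthogonal to $y$ and to all the $x_i$. As $\eta\to0$, the projection of $y$ onto the span of any sublist converges to its original value. Indeed, its coefficient vector is $(\Gamma+\eta^2I)^{-1}b$, where $\Gamma$ is the original Gram matrix and $b=(\langle x_i,y\rangle)_i$ lies in the range of $\Gamma$.

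**Fact 2 (Vandermonde mixing).** Let $x_i=\sum_{s=1}^p(\eta i)^{s-1}u_s$ for $i=1,2,\dots$. Any $a\le p$ of the $x_i$ have the same span as a list $u_1+O(\eta),\dots,u_a+O(\eta)$. Indeed, inverting an $a\times a$ Vandermonde matrix turns them into $\eta^{s-1}u_s+O(\eta^a)$ for $s\le a$.

### A.1 Proof of Proposition 1

Let $K_{iF}$ count the $k$ with $i\notin I_k$ and $F_k=F$. Hoeffding's inequality and a union bound give
$$\max_{i,F}\big|K_{iF}/K-(1-n/N)\pi(F)\big|=o_p(1).$$
Let $d_{ik}=\mathbb I(i\notin I_k)\{\mu_k(X_i)-(P_{F_k}Y)(X_i)\}$. Bounding the term for $F_k$ by the sum over all $F$ gives $\mathbb Ed_{ik}^2\le\delta_n^2$. By Jensen's inequality,
$$\frac1N\sum_i\{\mu_{-i}(X_i)-\mu^*(X_i)\}^2\le\frac{O_p(1)}{NK}\sum_{i,k}d_{ik}^2+\frac{o_p(1)}N\sum_{i,F}(P_FY)(X_i)^2=o_p(1).$$
The same holds for $\mu_{-i}^{-j}$ and $\mu^*_{\setminus j}$.

Assumption 1 and Cauchy–Schwarz now give $N^{-1}\sum_i|\hat\Delta_{ij}-h_i|=o_p(1)$, where the oracle scores $h_i$ are i.i.d. and integrable with mean $\Delta_j^*$. Hence $\bar\Delta_j\to\Delta_j^*$ in probability. Also $\max_i|\hat\Delta_{ij}|=o_p(N)$, so
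$$\hat\sigma_j^2/N\le2N^{-2}\max_i|\hat\Delta_{ij}|\sum_i|\hat\Delta_{ij}|=o_p(1).\qquad\square$$

### A.2 Realizing a Chain of Operators

**Lemma 1.** *Fix $\kappa\in(0,1/2)$. Let $M$ be large in terms of $\kappa$, and let $\ell=\lceil M^{2/5}\rceil$, $1\le k\le M^{1/5}$ and $\kappa M\le m_0\le(1-\kappa)M$. Suppose $\|y\|=1$ and $\sum_{i\le k}g_ig_i^\top\preceq I$. In a larger space there are linearly independent $X_1,\dots,X_{M-1}$ and vectors $\phi_0,\dots,\phi_k$ such that, for $0\le r\le k$:*

1. *$\|\phi_r-\sum_{i\le r}\langle g_i,y\rangle g_i\|\le2k/\ell$.*
2. *The average of $P_Gy$ over the $(m_0+r)$-subsets $G$ of $[M-1]$ is within $M^{-2}$ of $\phi_r$. This remains true after any one index is deleted from $[M-1]$.*

The proof combines Naimark's dilation with a masking device of the kind used in secret sharing.

*Proof. Step 1: a periodic sequence.* The Gram matrix of the $g_i$ is at most $I$. So we can choose $h_i$, orthogonal to the original space, with $\langle h_i,h_l\rangle=\delta_{il}-\langle g_i,g_l\rangle$. For each choice of sign, the vectors $g_i\pm h_i$ are orthonormal. The projection of $y$ onto the first $r$ of them is
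$$y_r^\pm=\sum_{i\le r}\langle g_i,y\rangle(g_i\pm h_i).$$
By Fact 2 there are $v_1,\dots,v_\ell$ such that the projection of $y$ onto any $r\le k$ of them is within $1/\ell$ of $y_r^+$. Choose $v_{\ell+1},\dots,v_{2\ell}$ in the same way for $y_r^-$, and extend the sequence with period $2\ell$.

Let $\psi_r(a)$ be the projection of $y$ onto $\mathrm{span}(v_{a-r+1},\dots,v_a)$, and let $\phi_r$ be its mean over a period. Then $\phi_0=0$. For $r\ge1$, a fraction $(r-1)/\ell$ of these windows meets two blocks. The others divide equally between the two signs, so the $h_i$ cancel. The error in claim 1 is therefore at most $1/\ell+2(r-1)/\ell\le2k/\ell$.

*Step 2: masks.* Split $[M-1]$ into sets $L$ and $R$ whose sizes differ by at most one. Take orthonormal vectors $z_s$, indexed by integers and orthogonal to everything so far. Put
$$U_s=z_s+\epsilon v_s\quad(1\le s\le|L|),\qquad W_s=z_{m_0+1-s}\quad(1\le s\le|R|).$$
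Suppose $a\le|L|$, $b\le|R|$, $a+b=m_0+r$ and $r\le a\le m_0$. Then $U_1,\dots,U_a,W_1,\dots,W_b$ have the same span as
$$v_{a-r+1},\dots,v_a,\qquad z_{a-r+1},\dots,z_{m_0},\qquad z_s+\epsilon v_s\quad(1\le s\le a-r).$$
After replacing the first group by a basis of its span, this list has a linearly independent limit as $\epsilon\to0$. Since $y$ is orthogonal to every $z_s$, its projection onto the span tends to $\psi_r(a)$.

*Step 3: the features.* Fix a small $\epsilon$, and use Fact 1 to make all the $U_s$ and $W_s$ linearly independent. Mix the $U_s$ as in Fact 2 to obtain the features in $L$, and mix the $W_s$ to obtain those in $R$. These features are linearly independent.

As the mixing parameter tends to zero, any $a$ features from $L$ together with any $b$ from $R$ span a space converging to $\mathrm{span}(U_1,\dots,U_a,W_1,\dots,W_b)$. There are finitely many subsets. Choosing the three small parameters in succession therefore ensures that
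$$\|P_Gy-\psi_r(a)\|\le M^{-3}$$
whenever $|G|=m_0+r$ and $a=|G\cap L|\in[r,m_0]$.

*Step 4: averaging.* For uniform $G$, with or without a deleted index, $a$ is hypergeometric. Its mean is $m_0/2+O(k)$ and its variance is at least $c_\kappa M$. By Hoeffding's inequality, $a\notin[r,m_0]$ with exponentially small probability.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Hence $|\mathbb Ee^{\mathrm i\omega a}|\le\exp\{-(1-\cos\omega)\mathrm{Var}(a)\}$. At $\omega=\pi t/\ell$ with $0<t<2\ell$ we have $1-\cos\omega\ge2/\ell^2$. By Fourier inversion, each residue of $a$ modulo $2\ell$ has probability within $\exp(-c_\kappa'M^{1/5})$ of $1/(2\ell)$. This proves claim 2. $\square$

To obtain a model from the lemma, set $Y=y+\varepsilon$ and append $X_M$, with $\varepsilon$ and $X_M$ standard Gaussian and independent of everything else. This is a nonsingular Gaussian linear model with $V\le1$.

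### A.3 Proof of Theorem 1

*Upper bound.* For $\gamma\in(0,1]$ put
$$\tau=\frac1{2(1+\gamma+\sqrt{1+4\gamma})}\le\frac14,\qquad d=\frac12+(1-\gamma)\tau<1.$$
Then $c(\gamma)=\gamma\tau/2$. Also $4\gamma(2-\gamma)\tau^2+4(1+\gamma)\tau=1$, which is equivalent to $d^2=\tau^2+2\tau$. It follows that
$$(1-x)(x-\tau)^2+x(x-d)^2=\tau^2+2\gamma\tau x^2$$
identically in $x$. Substituting $C=I-D-A$ gives
$$(D+\tau)A(D+\tau)+(D-\tau)C(D-\tau)+(D-d)D(D-d)=\tau^2I+2\tau(AD+DA+\gamma D^2).\tag{3}$$
The left side is positive semidefinite. Together with (1), this proves (a).

*An extremal triple.* In $\mathbb R^2$ take $D=\mathrm{diag}(d,0)$, $B=(I-D)^{1/2}$, and a unit vector $y$ with $2(1-d)y_1^2=\tau y_2^2$. The nonzero vectors $B(D\pm\tau)y$ are orthogonal, since their inner product is $(1-d)(d^2-\tau^2)y_1^2-\tau^2y_2^2=0$. Normalize them to $u_\pm$ and set
$$C=Bu_+u_+^\top B,\qquad A=Bu_-u_-^\top B.$$
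Then $A+C+D=I$, $A(D+\tau)y=0$, $C(D-\tau)y=0$ and $D(D-d)=0$. So the left side of (3) annihilates $y$.

With $q(t)=\|(A+tD)y\|^2$, we conclude that
$$q(0)-q(\gamma)=c(\gamma),\qquad\gamma q'(\gamma)=-c(\gamma)+\gamma^2\|Dy\|^2<0.\tag{4}$$
For the last inequality, note that $\|Dy\|^2=d^2\tau/(\tau+2-2d)$. The inequality then reduces to $2\gamma\tau^2+2\gamma\tau+\tau<1$, which holds because $\tau\le1/4$.

*Lower bound.* Take this triple at $\gamma_0$. Apply Lemma 1 with $k=2$, $m_0=m-2$, $g_1=Bu_+$ and $g_2=(\sqrt d,0)^\top$. The quadratic
$$q_M(t)=\|y-(1-t)\phi_2-t\phi_1\|^2$$
converges coefficientwise to $q$.

A patch contains feature $M$ with probability $\gamma$. After a feature $j<M$ is removed, this probability becomes $\gamma+\gamma/(M-1)$. Claim 2 of the lemma gives, uniformly in $j<M$,
$$\Delta_M^*=q_M(0)-q_M(\gamma)+O(M^{-2}),$$
$$\Delta_j^*=q_M\Big(\gamma+\frac{\gamma}{M-1}\Big)-q_M(\gamma)+O(M^{-2}).$$
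By (4), $\Delta_M^*\to c(\gamma_0)$ and $M\Delta_j^*\to\gamma_0q'(\gamma_0)<0$. Since $V\le1$, part (a) gives $\Delta_M^*/V\to c(\gamma_0)$. The scores and $V$ are continuous in the regression coefficients, so a sufficiently small perturbation makes the first $M-1$ coefficients nonzero and preserves these conclusions. $\square$

### A.4 Proof of Theorem 2

The logarithm has the same source as in triangular truncation of matrices (Kwapień and Pełczyński, 1970). We use the classical dyadic argument for the upper bound and a discrete Hilbert transform for the lower bound.

*Upper bound.* Let $D_r=T_r-T_{r-1}$ and $\nu(S)=\sum_{r\in S}\langle f,D_rf\rangle$. Since $T_0f=0$ and $T_{M-1}f=f$, the total mass of $\nu$ is $V$. For signs $s_r$ and any $g$, Cauchy–Schwarz gives
$$\Big|\Big\langle g,\sum_{r\in S}s_rD_rf\Big\rangle\Big|\le\sum_{r\in S}\langle g,D_rg\rangle^{1/2}\langle f,D_rf\rangle^{1/2}\le\|g\|\,\nu(S)^{1/2}.$$
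Thus $\|\sum_{r\in S}s_rD_rf\|\le\nu(S)^{1/2}$.

By (1), for suitable signs $s_m$,
$$\sum_m\max\{\Delta_M^*(m),0\}\le2\sum_{m<r}s_m\langle D_mf,D_rf\rangle.$$
For each pair $m<r$ there is exactly one dyadic interval $S$ with $m$ in its left half $S_-$ and $r$ in its right half $S_+$. The pairs belonging to $S$ contribute at most $2\sqrt{\nu(S_-)\nu(S_+)}\le\nu(S)$. Each of the at most $\lceil\log_2M\rceil$ levels therefore contributes at most $V$.

*Lower bound.* Let $p=\lfloor M^{1/5}/2\rfloor$, $k=2p$ and $y=k^{-1/2}(1,\dots,1)^\top\in\mathbb R^k$. Let $H$ be the $p\times p$ matrix with zero diagonal and $H_{st}=p^{-1}\cot\{\pi(t-s)/p\}$. It is antisymmetric and circulant, with zero row sums. The identity
$$\sum_{u=1}^{p-1}\cot(\pi u/p)\sin(2\pi uh/p)=p-2h\qquad(0<h<p)$$
shows that its operator norm is at most one. Hence
$$\Pi=\tfrac12\left(I+yy^\top+H\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}\right)$$
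is symmetric, with $0\preceq\Pi\preceq I$ and $\Pi y=y$.

Apply Lemma 1 with $m_0=\lfloor M/2\rfloor$ and with $g_i$ the columns of $\Pi^{1/2}$. Then $\langle g_i,y\rangle=k^{-1/2}$ and $\sum_ik^{-1/2}g_i=y$. Therefore, for $1\le i\le k$,
$$\Delta_M^*(m_0+i)=-\frac\gamma k\Big(2\sum_{l>i}\Pi_{il}+\gamma\Pi_{ii}\Big)+O(k/\ell),\qquad\gamma=\frac{m_0+i}M\ge\frac12.$$
Take $i=2s$ with $p/4\le p-s\le p/2$. Since $\cot x\ge\pi/(4x)$ on $(0,\pi/4]$,
$$2\sum_{l>i}\Pi_{il}\le1-\sum_{u=1}^{p-s}\frac{\cot(\pi u/p)}p\le1-\frac14\log\frac p4 .$$
There are at least $p/4-1$ such $s$, and their error terms sum to $O(k^2/\ell)=O(1)$. For large $M$ the total is thus at least $c_0\log M\ge c_0V\log M$. $\square$

### A.5 Proof of Proposition 2

Let $x,x'$ be standard Gaussian with correlation $\rho\in(0,1)$. The fixed model has $a$ copies of $x$, one copy of $x'$, and $f=\beta x+x'$. Put $u=x'-\rho x$ and $v=x-\rho x'$. A patch has residual $0$, $u$, $\beta v$ or $f$ according as it contains both variables, only $x$, only $x'$, or neither.

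Let $p_k$ be the probability that a patch misses $k$ given features. The ensemble residual is
$$p_1u+p_a\beta v+p_{a+1}\rho(x+\beta x').$$
With $t=1-\gamma_0$ we have $p_k\to t^k$. Removing a noise feature multiplies $p_k$ by $1-km/\{(M-m)(M-k)\}$. Hence
$$M\Delta_M^*\to-2\gamma_0\langle r(t),r'(t)\rangle,\qquad r(s)=su+s^a\beta v+s^{a+1}\rho(x+\beta x').$$
Choose $\beta=t^{-a}a^{-1/2}$. As $a\to\infty$, we have $r(t)\to tu$ and $ta^{-1/2}r'(t)\to v+t\rho x'$. Thus
$$a^{-1/2}\langle r(t),r'(t)\rangle\to-(1-t)\rho(1-\rho^2)<0,$$
and any sufficiently large fixed $a$ works. All the noise features have the same score. $\square$

### A.6 Proof of Theorem 3

Regard the standardized features other than $X_M$ as a list of unit vectors, and write $Q_G=I-P_G$. For an $m$-sublist, write $w(G)$ for its weight. For an $(m-1)$-sublist, let $w'(G)$ be its weight after an orthogonal unit vector is appended.

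Let $W$ and $W'$ be the total weights of the two kinds of sublist. Let $A$ and $A'$ be the corresponding weighted averages of $Q_G$, and put $\theta=W'/(W+W')$. Then $\Delta_M^*\le0$ means
$$\|Af\|\le\|(1-\theta)Af+\theta A'f\|.\tag{5}$$

**Sufficiency.** By Cauchy–Binet, the Gram determinants of the $r$-sublists of any list $(x_j)$ sum to $e_r$ of the spectrum of $S=\sum_jx_jx_j^\top$. Appending a vector $g$ raises $e_{r+1}$ by $\sum_{|G|=r}\det(\Sigma_{GG})\|Q_Gg\|^2$. This quantity depends on the list only through $S$, so we may compute it with the list $(\sqrt{\lambda_i}u_i)$. On the span of the features this gives
$$\sum_{|G|=r}\det(\Sigma_{GG})\,Q_G=\sum_ie_r(\lambda_{-i})\,u_iu_i^\top,$$
and (2) follows. Each bracket is negative because, by Newton's inequalities,
$$e_{m-1}(\lambda_{-i})e_m(\lambda)-e_m(\lambda_{-i})e_{m-1}(\lambda)=\lambda_i\,(e_{m-1}^2-e_me_{m-2})(\lambda_{-i})>0.$$

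**Necessity.** Let $w$ be noise-safe. By Fact 1 and the continuity of $w$, (5) holds for every list of rank at least $m$, even a linearly dependent one, and every $f$ in its span. Below, $Z$ denotes a linearly independent list of $m-2$ unit vectors, which is empty if $m=2$.

*Step 1: a patch with a repeated vector has weight zero.* Let $(Z,x)$ be linearly independent, let $u$ be a unit vector orthogonal to it, and let $x_\epsilon$ be the normalization of $x+\epsilon u$. Use the list $(Z,x,x,x_\epsilon)$ and $f=x+\epsilon tu$.

A sublist containing a copy of $x$ has residual zero if it also contains $x_\epsilon$, and residual $\epsilon tu$ otherwise. The only sublist of size $m-1$ or $m$ without a copy of $x$ is $(Z,x_\epsilon)$. Its residual is $\epsilon(t-1)u+o(\epsilon)$. Hence
$$WAf=\epsilon t\,w(Z,x,x)\,u,\qquad WAf+W'A'f=\epsilon\{\alpha t+\alpha'(t-1)\}u+o(\epsilon),$$
where $\alpha\ge0$ and $\alpha'=w'(Z,x)>0$ do not depend on $t$ or $\epsilon$.

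By (5), the first vector is no longer than the second. Taking $t=\alpha'/(\alpha+\alpha')$ and letting $\epsilon\to0$ forces $w(Z,x,x)=0$. By continuity, $w$ and $w'$ vanish on every list with a repeated vector.

*Step 2: a first-order inequality.* Let $(Z,x_1,x_2,x_3)$ be linearly independent. Use $t$ copies of each $x_i$ and $t^2$ copies of each vector of $Z$, and let $t\to\infty$. By Step 1 only sublists without repetitions count, and those containing all of $Z$ dominate. Thus $W\asymp t^{2m-2}$, $W'\asymp t^{2m-3}$ and $\theta\to0$. Writing $\{i,j,k\}=\{1,2,3\}$, the two operators tend to
$$A=\sum_ip_iQ_{Z,x_j,x_k},\qquad A'=\sum_ip_i'Q_{Z,x_i},$$
where $p_i\propto w(Z,x_j,x_k)$ and $p_i'\propto w'(Z,x_i)$ are probability vectors. Square (5), subtract $\|Af\|^2$, divide by $\theta$ and pass to the limit. For these limiting operators and all $f$ in the span,
$$\langle Af,A'f\rangle\ge\|Af\|^2.\tag{6}$$

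*Step 3: an equation for the weights.* Now let $x_1,x_2,x_3$ be unit vectors whose components $y_i$ orthogonal to $Z$ are pairwise linearly independent and lie in a plane $E$. Then $\sum_ic_iy_i=0$, where $|c_i|$ is the area of the parallelogram spanned by $y_j$ and $y_k$. Define $p_i$ and $p_i'$ as above, and put $h_i=p_i/c_i$.

Take a unit vector $\xi$ orthogonal to $Z$ and $E$, and replace $x_i$ by the normalization of $x_i+\epsilon h_i\xi$. Since $\sum_ic_ih_i=1$, the perturbed list is linearly independent. So (6) applies to $f=\xi+v$ for every $v\in E$, with probabilities $p_i+o(1)$ and $p_i'+o(1)$.

Define $b_i\in E$ by $\langle b_i,y_j\rangle=h_j$ and $\langle b_i,y_k\rangle=h_k$. The patch omitting $x_i$ has normal vector $\xi-\epsilon b_i$, so its residual is
$$\xi-\epsilon b_i-\epsilon\langle b_i,v\rangle\xi+O(\epsilon^2).$$
The relation among the $y_i$ gives $\langle b_i,y_i\rangle=-(1-p_i)/c_i$. Therefore, for each $i$,
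$$\Big\langle\sum_lp_lb_l,\;y_i\Big\rangle=(1-p_i)h_i-\frac{p_i(1-p_i)}{c_i}=0.$$
So $\sum_lp_lb_l=0$ and $Af=\xi+o(\epsilon)$. It follows that
$$\langle Af,A'f\rangle-\|Af\|^2=\langle\xi,A'f\rangle-1+o(\epsilon)=-\epsilon\Big\langle\sum_i\frac{p_i'h_i}{\|y_i\|^2}\,y_i,\;v\Big\rangle+o(\epsilon).$$
By (6) this is nonnegative for every $v\in E$, so the sum inside the inner product is zero. Its coefficients must then be proportional to the $c_i$. That is, $p_ip_i'/(c_i^2\|y_i\|^2)$ does not depend on $i$.

Let $\varrho$ and $\varrho'$ be $w$ and $w'$ divided by the Gram determinant. The Gram determinants of $(Z,x_j,x_k)$ and $(Z,x_i)$ are $c_i^2$ and $\|y_i\|^2$ times that of $Z$. Comparing $i=1$ with $i=2$ gives
$$\frac{\varrho(Z,x_1,x_3)}{\varrho'(Z,x_1)}=\frac{\varrho(Z,x_2,x_3)}{\varrho'(Z,x_2)}.\tag{7}$$

*Step 4: solving the equation.* Let $(G,x)$ be any linearly independent $m$-list. If $g\in G$ is not orthogonal to $x$, replace it by the normalization of $g-\langle g,x\rangle x$. By (7) with $x_1=g$ and $x_3=x$, this leaves $\varrho(G,x)/\varrho'(G)$ unchanged.

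After at most $m-1$ replacements, $G$ is orthogonal to $x$, and the ratio equals one by the definition of $w'$. Hence $\varrho(G,x)=\varrho'(G)$ for the original list. In other words, $\varrho$ is unchanged when one vector is replaced by a unit vector orthogonal to the others. Doing this $m$ times gives $\varrho\equiv w(I)$. Thus $w=w(I)\det$ on nonsingular matrices, and everywhere by continuity. $\square$

### A.7 Proof of Theorem 4

Apply Lemma 1 as in Section A.3, but with the extremal triple for $\gamma=1$. Write $R_r=\|Y-T_rY\|^2$. By (4),
$$R_m-R_{m-1}\to c(1)=\frac{\sqrt5-2}4>\frac1{20}.$$
So $R_m-R_{m-1}\ge V/20>0$ for large $M$.

Let $\sigma$ be a uniform permutation of $[M-1]$, independent of $(X,Y)$ and drawn afresh for each observation. With $\Phi$ the normal distribution function, put
$$\tilde X_j=\sigma(j)+\Phi(X_{\sigma(j)})\quad(j<M),\qquad\tilde X_M=X_M.$$
For $j<M$, the variable $\tilde X_j$ encodes exactly the pair $(\sigma(j),X_{\sigma(j)})$. Hence $\mathbb E[Y\mid\tilde X_G]=P_{\sigma(G)}Y$ for $G\subseteq[M-1]$. The average over all $r$-subsets is still $T_rY$, and $V$ is unchanged.

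The law of $(\tilde X,Y)$ is invariant under permutations of the first $M-1$ features, so the law $\pi$ produced by a symmetric rule is too. Therefore $\mu^*_{\setminus M}=T_mY$ and $\mu^*=(1-\theta)T_mY+\theta T_{m-1}Y$. By convexity, $\Delta_M^*\ge\theta(R_m-R_{m-1})$. $\square$

### A.8 Proof of Theorem 5

*(a)* Since $\langle Y,P_FY\rangle=\|P_FY\|^2$,
$$\Delta_j^*=\mathbb E_F\|P_FY\|^2-\mathbb E_F\big[\|P_FY\|^2\mid j\notin F\big].$$
Exchanging the labels $j$ and $M$ maps the patches omitting $j$ bijectively to those omitting $M$. It can only replace the noise feature by feature $j$, so it never decreases $\|P_FY\|$. Hence $\Delta_M^*\le\Delta_j^*$.

Conditioning on whether $j\in F$ also gives
$$\Delta_j^*=\gamma\Big(\mathbb E_G\|P_{G\cup\{j\}}Y\|^2-\mathbb E_F\big[\|P_FY\|^2\mid j\notin F\big]\Big).$$
The last expectation is at least $\mathbb E_G\|P_GY\|^2$. Pythagoras' theorem gives the upper bound, which is zero for $j=M$.

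*(b)* For some $y$, the derivative $\partial\,\mathrm{Error}(y,\cdot)$ is not locally constant. So there are $p\in(0,1)$ and $0<t<\min(p,1-p)$ such that it takes different values at $p\pm\gamma_0t$. Let $S$ be a uniform sign with $\mathbb E[Y\mid S]=p+tS$, and put
$$\nu=p+\gamma_0tS,\qquad g=\partial\,\mathrm{Error}(Y,\nu),\qquad g_0=g-\mathbb E[g\mid Y].$$
Then $\mathbb Eg_0^2>0$. For small $\kappa,\eta>0$, let $S'$ be a random sign with
$$\mathbb E[S'\mid S,Y]=\kappa g_0+\eta(Y-p).$$
Then $\mathbb ES'=0$ and $\zeta:=\mathbb E[Y\mid S']-p=\eta p(1-p)S'$.

Let $X_1=S$. Following Shamir (1979), work over a prime field with more than $M$ elements. Draw a polynomial of degree less than $m$ with constant term $S'$ and independent uniform remaining coefficients. Let $X_j$ be its value at $j$ for $2\le j<M$. Any $m-1$ of these values are independent of $(S,S',Y)$, and any $m$ of them determine the polynomial.

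A patch therefore predicts $\mathbb E[Y\mid S]$ if it contains feature 1. It predicts $\mathbb E[Y\mid S']$ if it contains neither 1 nor $M$, and it predicts $p$ otherwise. As $M\to\infty$,
$$\mu^*_{\setminus M}\to\nu+(1-\gamma_0)\zeta,\qquad\mu^*\to\nu+(1-\gamma_0)^2\zeta .$$
Since $\mathbb E[gS']=\kappa\,\mathbb Eg_0^2+O(\eta)$, expanding in $\eta$ with $\kappa$ fixed gives
$$\lim_{M\to\infty}\Delta_M^*=\eta\,\kappa\,\gamma_0(1-\gamma_0)\,p(1-p)\,\mathbb Eg_0^2+o(\eta).$$
This is positive for small $\eta$. $\square$

## References

- Chen, X., Klusowski, J. M., Tan, Y. S. and Yu, C. (2025). Understanding randomization in greedy model search. arXiv:2506.15643.
- Cheng, Y. and Zheng, L. (2026). LOCO-AdaMP: Built-in LOCO inference for adaptive minipatch ensembles with enhanced prediction. arXiv:2609.36396.
- Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2.
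- Gan, L., Zheng, L. and Allen, G. I. (2022). LOCO feature importance inference without data splitting via minipatch ensembles. arXiv:2206.02088.
- Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research* 21.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association* 113.
- LeJeune, D., Javadi, H. and Baraniuk, R. (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*.
- Liu, X. and Zheng, L. (2026). Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126.
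- Mentch, L. and Zhou, S. (2022). Getting better from worse: Augmented bagging and a cautionary tale of variable importance. *Journal of Machine Learning Research* 23.
- Reyero-Lobo, A., Neuvial, P. and Thirion, B. (2025). A principled approach for defining and comparing variable importance measures. arXiv:2507.17306.
- Rodomanov, A. and Kropotov, D. (2020). A randomized coordinate descent method with volume sampling. *SIAM Journal on Optimization* 30.
- Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22.
- Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications* 27.
- Zhao, Y. and Williamson, B. D. (2026). Bridging extrinsic and intrinsic variable importance. arXiv:2608.00247.
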